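# Worst-case Complexity of the Common-directions Method With Subsampled Newton Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yen and Lin combined subsampled Newton directions with the common-directions method and showed that the result converges linearly. We determine how slow this convergence can be. Let κ bound the full and subsampled Hessians relative to the regularizer. For smooth convex losses and unrestricted dimension, the worst-case number of iterations is Θ(κ³ log(1/ε)). The lower bound holds for every rule that selects subsets of a fixed size, up to half of the data, and for memories ranging from three directions to all past directions. The subsampled Newton method and the gradient-based common-directions method each need only O(κ² log(1/ε)) iterations, so their combination is worse than either. A separation also occurs in linear classification. We construct a logistic regression problem with four features, a cyclic data partition, and a starting point for which the three-direction method needs Ω(κ²/log κ) iterations. Discarding its two stored directions reduces this to O(κ log κ).**

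## I. Introduction

The common-directions method of Wang et al. [1] minimizes the local quadratic model over a subspace and then performs a line search. Lee et al. [2] gave a limited-memory version. Yen and Lin [3] replaced its gradient directions by the subsampled Newton directions of Byrd et al. [4], and reported faster training for logistic regression. They proved that a subspace reduces the model at least as much as any of its directions. They also derived global linear convergence from [2], without determining how the rate depends on the condition number κ.

Earlier bounds leave this dependence open. For the subsampled Newton method alone, Roosta-Khorasani and Mahoney [5] give a global bound that is quadratic in the condition numbers. The oracle lower bound of Arjevani and Shamir [6] grows like √κ. Knyazev and Lashuk [7] show that variable preconditioning can make conjugate gradients as slow as steepest descent, whatever the memory. Kuruzov et al. [8] obtain lower bounds of order κ for exact subspace minimization with the gradient and a short memory. None of these lower bounds is superlinear in the condition number.

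In this work, we show that the exponent of κ for the method of [3] is exactly three under its general assumptions on the loss. Neither a better choice of subsets nor a longer memory lowers it. We then show that stored directions can cost a factor of κ/log²κ on logistic regression, where they can make the method slower than gradient descent.

Our constructions use three known ideas. Prescribing iterates and then interpolating a function is standard in worst-case analysis; see Cartis et al. [9]. Tilting a direction toward an unused coordinate comes from [7]. Transferring one trajectory between nested subspaces appears in [8, Lemma 4.4]. The main new ingredients are sample Hessians that defeat all subsets simultaneously, and an oscillation that the memory keeps alive.

Section II reviews the method, and Section III gives upper bounds. Sections IV and V present the lower bounds for general and logistic losses. Section VI discusses their scope, and Section VII concludes. All proofs are in the appendix.

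## II. Review of the Common-Directions Method With Subsampled Newton Directions

Given $l$ losses and $C>0$, we minimize
$$f(w)=\tfrac12w^Tw+C\sum_{i=1}^l\xi_i(w).$$
Logistic regression is the case $\xi_i(w)=\psi(y_ix_i^Tw)$, where $\psi(t)=\ln(1+e^{-t})$. For a subset $S$, let
$$f_S(w)=\tfrac12w^Tw+\frac{Cl}{|S|}\sum_{i\in S}\xi_i(w).$$

*Assumption 1:* Each $\xi_i$ is convex and twice continuously differentiable. Moreover, $\nabla^2f\preceq\kappa I$ and $\nabla^2f_S\preceq\kappa I$ everywhere, for every subset $S$ that may be selected.

The regularizer bounds these Hessians from below by $I$. Write $g_k=\nabla f(w_k)$, $H_k=\nabla^2f(w_k)$, and $\Delta_k=f(w_k)-\min f$.

Iteration $k$ selects a subset $S_k$ and computes the subsampled Newton direction
$$\tilde s_k=-\tilde H_k^{-1}g_k,\qquad \tilde H_k=\nabla^2f_{S_k}(w_k),$$
either exactly or by conjugate gradient (CG) steps started at zero. It then forms a list of directions $P_k$ and sets
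$$u_k=\arg\min_{u\in\operatorname{span}P_k}\ g_k^Tu+\tfrac12u^TH_ku.$$
The next iterate is $w_{k+1}=w_k+\alpha_ku_k$. As in [3], $\alpha_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ satisfying
$$f(w_k+\alpha_ku_k)\le f(w_k)+0.01\,\alpha_kg_k^Tu_k.\tag{1}$$

The **Mixed** strategy with an odd number $m$ of directions uses $\tilde s_k$ and the last $(m-1)/2$ pairs $(\tilde s_j,u_j)$. We call a memory rule *admissible* if
$$\operatorname{span}\{\tilde s_k,\tilde s_{k-1},u_{k-1}\}\subseteq\operatorname{span}P_k\subseteq\operatorname{span}\{\tilde s_0,\dots,\tilde s_k\},\tag{2}$$
where terms with negative indices are omitted. This covers **Mixed** for every $m\ge3$, and also unlimited memory. The case $m=1$ is the subsampled Newton method.

## III. Upper Bounds

The standard line-search argument gives the following rates.

*Theorem 1:* Let Assumption 1 hold, and let $\tilde s_k$ be exact or be obtained by at least one CG step.

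(a) If $\tilde s_k\in\operatorname{span}P_k$, then $\Delta_{k+1}\le\big(1-\frac1{51\kappa^3}\big)\Delta_k$.

(b) If $P_k=[\tilde s_k]$, or if $\operatorname{span}P_k$ contains $g_k$ or $H_k^{-1}g_k$, then $\Delta_{k+1}\le\big(1-\frac1{51\kappa^2}\big)\Delta_k$.

The first case of (b) is essentially the rate in [5]. Part (a) may look like a loose estimate, since it assigns a worse rate to a larger subspace. The next section shows that it is sharp.

## IV. A Cubic Lower Bound for General Losses

### A. Main Result

*Theorem 2:* There are absolute constants $\kappa_0$ and $c_0$ with the following property. Let $\kappa\ge\kappa_0$ and $C>0$, and let $T\ge1$ and $1\le\tilde l\le l/2$ be integers. There are strongly convex $C^\infty$ losses $\xi_1,\dots,\xi_l$ on $R^{lT+2}$, with Lipschitz gradients, that satisfy Assumption 1 for all subsets of size $\tilde l$ and for which
$$\Delta_k\ge\frac12\Big(1-\frac{c_0}{\kappa^3}\Big)^k\Delta_0,\qquad 0\le k\le T.$$
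This holds from $w_0=0$, for every sequence of subsets of size $\tilde l$ and every admissible memory rule. The directions may be exact or be computed with a limit of at least five CG steps. Moreover, for $1\le k<T$, the step $\alpha_k$ exactly minimizes $f$ along $u_k$.

Together, Theorems 1 and 2 show that reaching $\Delta_k\le\epsilon\Delta_0$, with $\epsilon\le1/4$, takes $\Theta(\kappa^3\log(1/\epsilon))$ iterations in the worst case. The losses are fixed before any subset is chosen. The bound therefore holds for every outcome of independent sampling, for every shuffle of a cyclic partition, and for rules that inspect the problem.

### B. Interpretation

The example loses a factor of κ in each of three places.

1) The squared cosine between $\tilde s_k$ and $g_k$ is of order $1/\kappa$.
2) Along $\tilde s_k$, the model has curvature of order κ, while the average curvature of $f$ is of order one. The model step is thus too short by a factor of κ.
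3) The memory retains a direction that is flat in the model but steep in $f$. The iterates oscillate along it, and the line search shortens the whole update by another factor of κ.

The third loss is caused by the memory. A better model value, which is what [3, Theorem 2] guarantees, need not give a better function value.

## V. Slow Convergence on Logistic Regression

The losses in Theorem 2 are specially designed. We now keep the logistic loss and design the data instead. As in the implementation of [3], the data are divided into $N$ equal blocks that are used cyclically. The experiments there have $N=20$.

*Theorem 3:* For every $N\ge3$ there are $c_1,c_2>0$ and arbitrarily large κ for which the following holds. There are a logistic regression problem with four features and $\kappa^{O(1)}$ instances, a partition into $N$ equal blocks satisfying Assumption 1, and a starting point with $\Delta_0\le\kappa^{14}$, such that, with exact directions:

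(a) **Mixed** with $m=3$ has $\Delta_k\ge1$ for all $k\le c_1\kappa^2/\ln\kappa$.

(b) The method with $m=1$, Newton's method, and gradient descent, each with line search (1), satisfy $\Delta_{k+1}\le(1-c_2/\kappa)\Delta_k$. They reach $\Delta_k<1$ in $O(\kappa\ln\kappa)$ iterations.

Four CG steps give exact directions here, well within the 20 allowed in [3]. After a generic rotation of the features, every instance has four nonzero entries. The memory heuristic of [3, Section VI] then selects precisely $m=3$.

## VI. Other Algorithmic Considerations

Theorem 1(b) provides a simple safeguard. Appending $g_k$, which is already available, to $P_k$ lowers the guaranteed iteration count from order $\kappa^3$ to order $\kappa^2$.

Both lower bounds assume exact arithmetic, and neither predicts behavior on typical data. In Theorem 2, the losses depend on $T$ and are not functions of a single margin. The bound κ applies to averages over $\tilde l$ samples, and an individual Hessian may be larger. In Theorem 3, we choose the partition and the starting point, and the relative accuracy is polynomially small in κ. We do not prove that theorem for a random shuffle or for $m>3$.

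## VII. Conclusions

For general smooth convex losses, the linear convergence guarantee of [3] cannot be improved beyond a factor $1-\Theta(\kappa^{-3})$ per iteration. Either ingredient of the method has a better worst-case rate on its own. For logistic regression with three directions and arbitrary partitions and starting points, the exponent lies between two and three, up to logarithms. Its exact value remains open.

## Appendix

### A. Proof of Theorem 1

We omit the index $k$. For a descent direction $u$, put $D=-g^Tu$. By smoothness, (1) holds whenever $\alpha\le1.98D/(\kappa\|u\|^2)$. Hence
$$\Delta_k-\Delta_{k+1}\ge0.0099\min\Big\{D,\frac{D^2}{\kappa\|u\|^2}\Big\}.\tag{3}$$
For the model minimizer, $D=u^THu\ge\|u\|^2$, so the decrease is at least $0.0099D/\kappa$. Also, $D\ge(g^Tp)^2/(p^THp)$ for each nonzero $p\in\operatorname{span}P$.

The direction $\tilde s$ minimizes the subsampled model over a subspace containing $g$. Thus $E=-g^T\tilde s$ satisfies $E=\tilde s^T\tilde H\tilde s\ge\|\tilde s\|^2$ and $E\ge\|g\|^2/\kappa$. Taking $p=\tilde s$ gives $D\ge E/\kappa\ge\|g\|^2/\kappa^2$. Since $\|g\|^2\ge2\Delta_k$, part (a) follows.

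If the span contains $g$ or $H^{-1}g$, then $D\ge\|g\|^2/\kappa$. If $P=[\tilde s]$, then $D^2/\|u\|^2=E^2/\|\tilde s\|^2\ge E$, and (3) gives
$$\Delta_k-\Delta_{k+1}\ge0.0099E/\kappa.\tag{4}$$
These two estimates prove (b). ∎

### B. Proof of Theorem 2

We construct $f_i=\frac12\|w\|^2+Cl\,\xi_i$, so that $f_S$ is the mean of the $f_i$ over $S$. For symmetric matrices $A_i$, let $A_S$ denote their mean over $S$.

*Lemma 1:* Let $F$ be a quadratic with Hessian $Q\succeq2I$, and let $\mathcal X\subseteq\mathcal Y$ be finite sets. Suppose $A_1(a),\dots,A_l(a)\succeq2I$ are given for each $a\in\mathcal X$. There are $C^\infty$ functions $f_i$ that agree with $F$ in value and gradient on $\mathcal Y$ and have $\nabla^2f_i(a)=A_i(a)$ on $\mathcal X$. Everywhere, and for every nonempty $S$, they satisfy
$$\nabla^2f_i\succeq\tfrac32I,\qquad\|\nabla^2f_S\|\le\tfrac12+\max\{\|Q\|,\max_a\|A_S(a)\|\}.$$

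*Proof:* Take $r_0$ smaller than half the distance between any two points of $\mathcal Y$. Let $\chi:R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and zero on $[0,\infty)$. Set
$$f_i(w)=F(w)+\tfrac12\sum_{a\in\mathcal X}\chi\Big(\delta\ln\frac{\|w-a\|}{r_0}\Big)(w-a)^T(A_i(a)-Q)(w-a).$$
The cutoffs have disjoint supports. Their gradients are $O(\delta/\|w-a\|)$ and their Hessians are $O(\delta/\|w-a\|^2)$. On the ball around $a$, the Hessian of $f_i$ is therefore $(1-\chi)Q+\chi A_i(a)+O(\delta\|A_i(a)-Q\|)$. Choose δ so that every error has norm at most $1/2$. ∎

The next lemma hides a rank-one part of the full Hessian from all subsets at once.

*Lemma 2:* Let $U=\{a\in R^l:\sum_ia_i=0\}$, $K\ge1$, and $1\le\tilde l\le l/2$. There are distinct vectors $\nu_S\in U$, indexed by the subsets of size $\tilde l$, and a number $\lambda>0$ such that
$$\|\nu_S\|^2=\frac1{2+2K},\qquad\vartheta:=\lambda\|\nu_S\|^2\le1,$$
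with the following property. For any Euclidean space $V$, matrix $M\succeq3I$ on $V$, and $b\in V$ with $\|b\|^2\le K$, there are $A_1,\dots,A_l\succeq2I$ on $V\oplus U$ satisfying
$$\frac1l\sum_iA_i=(M+bb^T)\oplus\lambda I,\qquad\|A_S\|\le\|M\|+8K,$$
$$A_S\big(p+(b^Tp)\nu_S\big)=Mp\quad\text{for all }p\in V.$$

*Proof:* Let $c_i$ be the projection of the $i$th coordinate vector onto $U$. Put $c_S=\sum_{i\in S}c_i$ and $\gamma=1-\tilde l/l\ge1/2$. Then $\sum_ic_i=0$, $\sum_ic_ic_i^T=I_U$, $\|c_S\|^2=\tilde l\gamma$, and $c_i^Tc_S=\gamma$ for $i\in S$. Define
$$a_i=\sqrt{1+1/K}\,b+\sqrt{2\tilde lK/\gamma}\,c_i,\qquad\nu_S=-\frac{c_S}{\sqrt{2\tilde l\gamma(1+K)}},$$
$$A_i=\big[(M-bb^T/K)\oplus2I\big]+a_ia_i^T.$$
Then $A_i\succeq2I$. Averaging gives the stated mean with $\lambda=2+2K\tilde l/(l-\tilde l)\le2+2K$. The mean of $a_ia_i^T$ over $S$ is at most $2(1+1/K)bb^T\oplus(4K/\gamma)I$, which gives the norm bound.

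Let $\tilde p=p+(b^Tp)\nu_S$. For $i\in S$, direct substitution gives
$$a_i^T\tilde p=\frac{b^Tp}{\sqrt{K(1+K)}},\qquad\frac1{\tilde l}\sum_{j\in S}a_j=\sqrt{K(1+K)}\,\Big(\frac bK-2\nu_S\Big).\tag{5}$$
The rank-one terms thus contribute $(b^Tp)(b/K-2\nu_S)$ to $A_S\tilde p$. Adding the bracketed term leaves $Mp$. ∎

We now prescribe the trajectories. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and η is a sufficiently small power of $1/2$. Put $\alpha=\eta^2$.

*1) Space and first iteration.* Take the orthogonal sum of lines spanned by unit vectors $z,e_0,\dots,e_T$ and copies $U_1,\dots,U_T$ of $U$. Its dimension is $lT+2$. For $w=x+\zeta z$ with $x\perp z$, let
$$F(w)=\|x\|^2+4\zeta^2/\eta^2.$$
Values and gradients will be those of $F$. Only the Hessians will differ.

Start at $w_0=e_0+\eta^2z$, so that $g_0=2e_0+8z$. With $d=(\eta^2-\eta^4)z$ and $v=g_0-2d$, prescribe $A_i=2I+vv^T/(v^Td)$ for all $i$. This matrix has norm $O(\eta^{-2})$, has two distinct eigenvalues, and maps $d$ to $g_0$. Thus $\tilde s_0=u_0=-d$. The unit step decreases $F$ by at least $g_0^Td/2$ and is accepted. It gives $w_1=e_0+\eta^4z$.

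*2) Induction hypotheses.* For $k\ge1$, write $w_k=x_k+\zeta_kz$ and $W_k=\operatorname{span}\{\tilde s_1,\dots,\tilde s_{k-1}\}$. Split $x_k=x'+x''$ with $x'\in W_k$ and $x''\perp W_k$, and let $G=\|x_k\|>0$. We use Lemma 2 with $K=K_0\eta^{-2}$, where the constant $K_0$ is fixed below, and write $\nu_j$ for $\nu_{S_j}\in U_j$. We maintain three properties, all true for $k=1$.

- (i) $z\in\operatorname{span}\{\tilde s_{k-1},u_{k-1}\}$.
- (ii) Both $x_k$ and $W_k$ lie in the span of $e_0$ and the $e_j,\nu_j$ with $1\le j<k$. Each such $\nu_j$ has a nonzero coefficient in $x_k$.
- (iii) $\|x'\|\le2\eta\|x''\|$, and $\rho:=|\zeta_k|/(\eta^4G)\in[0.9,1.1]$.

*3) Hessians at $w_k$.* Write $g=g_k$ and set
$$p=\begin{cases}e_k+x'/\|x'\|&\text{if }\|x'\|\ge\eta\|x''\|,\\ e_k+\eta x''/\|x''\|&\text{otherwise.}\end{cases}$$
Then $1\le\|p\|^2\le2$ and $\omega:=g^Tp\in[\eta G,4\eta G]$. Also, $|g^Tz|=8\rho\eta^2G$. Define
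$$v=\frac7\omega g-3p,\qquad M_0=3I+\frac{vv^T}{v^Tp}\quad\text{on }V=U_k^\perp.$$
We have $v^Tp\ge1$, $\|v\|=O(1/\eta)$, $v^Tz=O(\eta)$, and $M_0p=7g/\omega$.

Choose $t$ with $t\omega/(\eta^4G^2)\in[15.9,16.1]$ so that every $\nu_j$, $j<k$, has a nonzero coefficient in $x_k-\alpha tp$. By (ii), this excludes only finitely many values. Note that $t=\Theta(\eta^3G)$. For a parameter $\rho'\in[0.95,1.05]$, put
$$\sigma=\operatorname{sign}(\zeta_k)(\rho+\rho')\eta^2G,\qquad d=tp+\sigma z.$$
Then $g^Td=O(\eta^4G^2)$ and $v^Td=O(\eta^3G)$. It follows that $\|M_0d\|=O(\eta^2G)$ and $z^TM_0d=3\sigma+O(\eta^4G)$. Consequently,
$$h:=\frac{z^T(g-M_0d)}\sigma=\frac{8\rho}{\rho+\rho'}-3+O(\eta^2)\in[0,2].$$
Let $M=M_0+hzz^T$ and $r=g-Md$. These satisfy
$$Mp=7g/\omega,\qquad r\perp z,\qquad\|r-2x_k\|=O(\eta^2G).$$
In particular, $r^Tp=\Theta(\eta G)$. If Π is the projection onto $W_k$, then (iii) gives $\|\Pi r\|=O(\eta G)$.

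Since $e_k^Tp=1$, we can add a multiple of $e_k$ to $\Pi r$ to obtain a vector $y$ with
$$y^Tp=\frac{r^Tp}{1+\vartheta},\qquad\|y\|=O(\eta G).$$
Set $b=y/\sqrt{t\,y^Tp}$. Then $\|b\|^2=O(\eta^{-2})$, uniformly in $\vartheta\in(0,1]$. We can therefore fix $K_0$ so that $\|b\|^2\le K$.

Prescribe at $w_k$ the matrices that Lemma 2 gives for $M$ and $b$. They do not depend on $S_k$, and $\|A_S\|=O(\eta^{-2})$.

*4) The update.* Whatever $S_k$ is selected, Lemma 2 gives
$$\tilde s_k=-\frac\omega7\tilde p,\qquad\tilde p=p+(b^Tp)\nu_k,\qquad1\le\|\tilde p\|^2\le3.$$
The space $\operatorname{span}\{p,v,z,b,\nu_k\}$ contains $g$. On this space, the functionals $a_i^T$ with $i\in S_k$ coincide, so (5) shows that it is invariant under $A_{S_k}$. Hence CG finds $\tilde s_k$ within five steps.

We claim that $u_k$ equals $u:=-(t\tilde p+\sigma z)$. By (i) and (2), $u\in\operatorname{span}P_k$. Since $b\perp z$, we have $bb^Td=y$, and so
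$$g+H_ku=r-y-\lambda t(b^Tp)\nu_k.$$
This vector is orthogonal to $z$ and to $W_k$. Because $t(b^Tp)^2=y^Tp$, its inner product with $\tilde p$ is $r^Tp-(1+\vartheta)y^Tp=0$. It is thus orthogonal to $\tilde s_0,\dots,\tilde s_k$, and (2) proves the claim.

Let $D=-g^Tu>0$. Then
$$D-\alpha\,u^T\nabla^2F\,u=t\omega-8\rho'(\rho+\rho')\eta^4G^2+O(\eta^8G^2).$$
The left side is continuous in $\rho'$ and does not depend on $S_k$. The factor $8\rho'(\rho+\rho')$ is at most 15.58 for $\rho'=0.95$ and at least 16.38 for $\rho'=1.05$. We can therefore choose $\rho'$ to make the left side zero. With this choice,
$$F(w_k+au)-F(w_k)=-aD\Big(1-\frac a{2\alpha}\Big).$$
The line search rejects every $a\ge2\alpha$ and accepts the exact minimizer α.

*5) Closing the induction.* We obtain $x_{k+1}=x_k-\alpha t\tilde p$ and $|\zeta_{k+1}|=\rho'\eta^4G$. From $\|x_{k+1}\|^2=G^2-\alpha t\omega+\alpha^2t^2\|\tilde p\|^2$, it follows that
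$$(1-17\eta^6)G^2\le\|x_{k+1}\|^2\le G^2.\tag{6}$$
This preserves the bound on ρ. Property (i) holds because $\sigma\ne0$. Property (ii) holds by the choice of $t$ and because $b^Tp>0$.

It remains to check the first part of (iii). We have $x_{k+1}-x_k\in W_{k+1}$. The two vectors therefore have the same component orthogonal to $W_{k+1}$, and by (6) the projection of $x_{k+1}$ is no longer than that of $x_k$. So it suffices to check the inequality for $x_k$ and $W_{k+1}$.

In the first case defining $p$, the space gains $e_k+(b^Tp)\nu_k$. This vector is orthogonal to $W_k$ and $x_k$, so nothing changes. In the second case, $\tilde p\perp W_k$ and $x_k^T\tilde p=\eta\|x''\|$. The squared projection is then at most $2\eta^2\|x''\|^2$, while the squared orthogonal component is at least $(1-\eta^2)\|x''\|^2$. This proves (iii).

*6) One problem for all subsets.* The $\nu_j$ are orthogonal, and their lengths do not depend on the subsets. We can thus use the same $t$ and $\rho'$ for all histories of a given length. Then
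$$w_k=\bar w_k+\sum_{1\le j<k}\beta_{kj}\nu_j,$$
where $\bar w_k$ and $\beta_{kj}\ne0$ are independent of the subsets. Different histories $(S_1,\dots,S_{k-1})$ give different points. Different $k$ give different values of $F$. Hence no two prescriptions conflict.

Apply Lemma 1, with $\mathcal X$ the set of all possible $w_0,\dots,w_T$, and with $\mathcal Y$ also containing the origin and all line-search trial points. The method follows the trajectories above, and the origin minimizes $f$. Since $f$ is convex and has the gradient of $F$ at each iterate, the steps with $k\ge1$ are also exact for $f$.

Translate $w_0$ to zero and set $\xi_i=(f_i-\frac12\|w\|^2)/(Cl)$. These losses have the stated regularity. The subsampled Hessians, and hence their average $\nabla^2f$, are at most $C_0\eta^{-2}I$ for an absolute constant $C_0$.

Finally, choose the smallest power η of $1/2$ with $C_0\eta^{-2}\le\kappa$, so that $\eta^2<4C_0/\kappa$. Since $\Delta_0=1+4\eta^2\le2$ and $\Delta_k\ge\|x_k\|^2$, inequality (6) proves the theorem. ∎

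### C. Proof of Theorem 3

We first design a planar map with an attracting cycle. We then build data on which the method follows this map while the objective decreases very slowly. Let
$$n_i=\Big(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N\Big),\qquad\ell_i=\frac{n_i+n_{i-1}}{1+\cos(2\pi/N)}.$$
Thus $\ell_i^Tn_i=\ell_i^Tn_{i-1}=1$ and $\|\ell_i\|\ge1$, and the $\ell_i$ sum to zero over a period. Define $\theta_0>0$ and $b$ by
$$\theta_0^2\|\ell_i\|^2=0.3,\qquad b=\theta_0^2\ell_i^T(\ell_i-\ell_{i+1})=0.3\big(1-\cos(2\pi/N)\big)\in(0,0.45].$$

*1) A planar map.* For a smooth function $h:[0,3]\to[1/4,\infty)$, put
$$s=\frac a{h(\zeta)},\qquad\Phi(\zeta,a)=\Big(s-\zeta,\ 2-a-\frac bs\Big).$$
Choose distinct $\bar s_3,\bar s_4,\bar s_5$ close to one, and extend them with period three. The equations
$$\bar\zeta_k+\bar\zeta_{k+1}=\bar s_k,\qquad\bar a_k+\bar a_{k+1}=2-b/\bar s_k\qquad(k\ge3)$$
have a unique solution of period three. Its points are close to $(1/2,1-b/2)$, and the three values $\bar\zeta_k$ are distinct. Add two initial points by setting
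$$\bar a_1=\bar a_2=1,\quad\bar s_2=\frac b{1-\bar a_3},\quad\bar\zeta_2=\bar s_2-\bar\zeta_3,\quad\bar\zeta_1=2,\quad\bar s_1=2+\bar\zeta_2.$$
Here $\bar s_2$, $\bar\zeta_2$, and $\bar s_1$ are close to $2$, $3/2$, and $7/2$.

Prescribe $h(\bar\zeta_k)=\bar a_k/\bar s_k$ at these five points. All five values exceed $1/4$. Then Φ maps $(\bar\zeta_k,\bar a_k)$ to $(\bar\zeta_{k+1},\bar a_{k+1})$ for $k\ge2$. Moreover,
$$2\bar s_k-2\bar\zeta_k<0.99(\Gamma_k+\bar a_k\bar s_k)<2\bar s_k-\bar\zeta_k,\tag{7}$$
where $\Gamma_1=\theta_0^2\le0.3$ and $\Gamma_k=0.3$ for $k\ge2$. Indeed, as $\bar s_3,\bar s_4,\bar s_5\to1$, the three terms have the following limits.

| | left | middle | right |
|---|---|---|---|
| $k=1$ | 3 | in $[3.46,3.77]$ | 5 |
| $k=2$ | 1 | 2.277 | 2.5 |
| $k\ge3$ | 1 | in $[1.06,1.29]$ | 1.5 |

We next choose the slopes of $h$. At a cycle point, the Jacobian of Φ is
$$J_k=-I+c_kr_k^T,\qquad c_k=(1,b/\bar s_k^2),\qquad r_k=(\pi_k,1/h(\bar\zeta_k)).$$
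The number $\pi_k$ can be given any value through $h'(\bar\zeta_k)$.

Choose $\pi_3$ so that $r_3^Tc_3=1$. Then $J_3c_3=0$, and the range of $J_3$ is spanned by $q=(1/h(\bar\zeta_3),-\pi_3)$. The first entry of $q$ is nonzero, and $c_3,c_4$ are independent. We can therefore choose $\pi_4$ so that $J_4q\in\operatorname{span}\{c_3\}$. Finally, choose $\pi_5$ so that $r_5^Tc_3=0$. These choices give $(J_5J_4J_3)^2=0$.

Fix such an $h$. In a suitable norm, $\Phi^3$ is a contraction near $(\bar\zeta_3,\bar a_3)$. This yields the following stability property for small δ.

(S) If a sequence starts within $O(\delta)$ of $(\bar\zeta_2,\bar a_2)$ and follows Φ with error $O(\delta)$ at each step, then it stays within $O(\delta)$ of $(\bar\zeta_k,\bar a_k)$, uniformly in $k$.

*2) Ideal block functions.* Fix a small $\delta>0$, and let Λ be a power of two that is large in terms of δ. Constants in $O(\cdot)$ depend only on $N$, unless written $O_\delta(\cdot)$. The notation $o(1)$ refers to $\Lambda\to\infty$. Put
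$$\eta^2=\frac1{\Lambda\ln\Lambda},\qquad\lambda=\delta\eta^2,\qquad\mu_0=8\ln\Lambda,\qquad Z=\Lambda^7.$$

We use variables $v=(x,y)\in R\times R^2$ and $z\in R$. Let $n_i^\perp$ be a unit vector orthogonal to $n_i$. The vectors
$$p_i=(1,-\eta n_i),\qquad q_i=\sqrt{2-\eta^2}\,(0,n_i^\perp),\qquad d_i=(\eta,n_i)$$
are mutually orthogonal. Define
$$B_i=\frac{p_ip_i^T+q_iq_i^T+\lambda I}{1+\lambda}.$$
Over a period, $n_i$ has mean zero and $n_in_i^T$ has mean $I/2$. Hence the $B_i$ have mean $I$. Also, $\frac\lambda{1+\lambda}I\preceq B_i\preceq2I$.

The function $\psi''$ is a probability density. Convolving with a narrow copy of it and taking a Riemann sum gives a finite sum
$$\varphi_0(z)=\sum_j\gamma_j\psi(\mu(z-o_j)),\qquad\gamma_j>0,$$
with $|\frac19+\varphi_0''(z)-h(|z|)|\le\delta$ on $[-3,3]$. This sum does not depend on Λ. Set
$$\varphi(z)=\frac{z^2}{18}+\frac\Lambda{\mu_0}\big[\psi(\mu_0z)+\psi(-\mu_0z)\big]+\varphi_0(z)+\gamma\psi(Z-z).$$
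The second term has derivative $\Lambda\tanh(\mu_0z/2)$. For $\gamma=0$, the ratio $\varphi'(Z)/\varphi''(Z)$ exceeds $Z$. For $\gamma=1$, it is $(4/13+o(1))Z$. Choose $\gamma\in(0,1)$ so that it equals $Z-2$.

For $1/4\le|z|\le3$, we have
$$\varphi'(z)=\Lambda(\operatorname{sign}z+o(1)),\qquad\varphi''(z)=h(|z|)+O(\delta).\tag{8}$$
For $|z|\le10$, we have $\varphi(z)=\Lambda(|z|+o(1))$. The ideal function for block $i$, and the mean of these functions, are
$$F_i=\tfrac12v^TB_iv+\varphi(z),\qquad F=\tfrac12\|v\|^2+\varphi(z).$$

*3) Realization by data.* For a large number $L$, use the coordinates
$$(w^{(1)},w^{(2)},w^{(3)})=(L,0,0)+\sqrt{\lambda/2}\,v,\qquad w^{(4)}=z/3.$$
Let $\mathcal R$ be the ball of radius $\Lambda^8$ about $(L,0,0,0)$. Since $2B_i/\lambda\succ I$, the function $F_i-\frac12\|w\|^2$ is a sum of a constant, a nonzero linear term, three nonzero squares $\frac12(e^Tw)^2$, and positive multiples of terms $\psi(cw^{(4)}+c')$.

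Replace each offset $c'$ by $c'w^{(1)}/L$. For a small power τ of $1/2$, make the further replacements
$$\tfrac12(e^Tw)^2\ \to\ 2\tau^{-2}\big[\psi(\tau e^Tw)+\psi(-\tau e^Tw)\big],\qquad e^Tw\ \to\ 2\tau^{-1}\psi(-\tau e^Tw).$$
Round the remaining weights to multiples of τ, and take $C=\tau/N$. Every term is now a collection of identical logistic instances. All blocks have the same size.

On $\mathcal R$, up to additive constants, the errors in values, gradients, and Hessians are at most $\Lambda^{O(1)}/L+\tau L^{O(1)}$. This follows from $\psi(-t)=\ln2+t/2+t^2/8+O(t^4)$ and the boundedness of the derivatives of ψ. For any fixed $r$, we can make the errors at most $\Lambda^{-r}$ with $L$, $1/\tau$, and $l$ polynomial in Λ.

Logistic Hessians are largest at $w=0$. There the squares contribute $O(1/\lambda)$, the second term of φ contributes $\Theta(\Lambda\mu_0)$, and all other terms contribute $O_\delta(1)$. Assumption 1 therefore holds with $\kappa=\Theta_\delta(\Lambda\ln\Lambda)$.

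Each one-iteration estimate below uses points of $\mathcal R$ and a bounded number of linear solves. The norms and condition numbers involved are $\Lambda^{O(1)}$, with exponents independent of $r$. We fix $r$ so large that the realization errors are absorbed in the stated error terms. We may then compute with $F_i$ and $F$. By affine invariance, we may also use any coordinates.

*4) First iteration.* Let $\bar v=(\theta_0\Lambda/\eta,0,0)$, and start at
$$v_0=(I-B_0^{-1})^{-1}\bar v,\qquad z_0=Z.$$
The eigenvalues of $B_0$ differ from one by at least $\eta^2/2$, so $\|v_0\|=O(\Lambda^3)$. In the $w$ coordinates, $\|g_0\|\le Z$. Hence $\Delta_0\le\|g_0\|^2/2\le\kappa^{14}$, and the initial level set lies in $\mathcal R$.

The first direction is $\tilde s_0=(\bar v-v_0,\,2-Z)$. Model minimization multiplies it by $1+O(\Lambda^6/Z^2)$. The unit step decreases $F$ by $(1/18+o(1))Z^2$, while $-g_0^Tu_0=(1/9+o(1))Z^2$. It is accepted, and
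$$(v_1,z_1)=(\bar v,2)+o(1).$$

*5) Later iterations.* Write $\theta_k=\eta x_k/\Lambda$, $\sigma_k=\operatorname{sign}z_k$, and $\zeta_k=|z_k|$. Suppose that, from iteration 1 up to the current one,
$$|\theta_k-\theta_0|\le\delta,\qquad\|y_k\|\le\theta_0\Lambda/2,\qquad1/4\le\zeta_k\le3.\tag{9}$$
Express directions in the coordinates $(\hat x,y,z)$, where $\hat x=x/\eta$. In these coordinates, the gradient is $(\Lambda\theta_k,y_k,\varphi')$ and the Hessian is $\operatorname{diag}(\eta^2,I,\varphi'')$.

Expand $B_k^{-1}v_k$ in the frame $d_k,p_k,q_k$. By (9), $d_k^Tv_k=\Theta(\Lambda)$. The three coefficients are therefore $\Theta(\Lambda/\lambda)$, $O(\Lambda/\eta)$, and $O(\Lambda)$. The $z$ component of $\tilde s_k$ is $O(\Lambda)$. Dividing by the first coefficient shows that
$$\tilde s_k\ \text{is parallel to}\ (1,n_k,0)+O(\delta).\tag{10}$$

For $k=1$, the other direction $\tilde s_0$ is parallel to $(0,0,1)+o(1)$. Thus
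$$u_1=-\Lambda\big[(\theta_0,\theta_0n_1,\bar s_1)+O(\delta)\big].\tag{11}$$
We set $a_1=1$.

For $k\ge2$, we show inductively that $\operatorname{span}P_k$ is a hyperplane
$$\hat x=\ell^Ty+t_kz,\qquad\ell=\ell_k+O(\delta).$$
With $a_k=1+\sigma_k\theta_0t_k$, we also show that $(\zeta_k,a_k)$ stays in a small neighborhood of $(\bar\zeta_k,\bar a_k)$. The neighborhood is fixed independently of δ, and is small enough that (7) holds throughout it with a positive margin.

Put $s_k=a_k/h(\zeta_k)$. By (8), the model minimizer on this hyperplane has components
$$u^y=-y_k-\Lambda\theta_0\ell_k+O(\delta\Lambda),\quad u^z=-\Lambda\sigma_ks_k+O(\delta\Lambda),\quad u^{\hat x}=\ell^Tu^y+t_ku^z.\tag{12}$$
If the steps from iteration 1 onward have had size $1/\Lambda$, then $y_2=O(1)$ and
$$y_{j+1}=(1-1/\Lambda)y_j-\theta_0\ell_j+O(\delta),\qquad2\le j<k.$$
The partial sums of the $\ell_j$ are bounded. Summation by parts therefore gives
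$$\|y_k\|=O(1)+O(\delta\Lambda)=O(\delta\Lambda).\tag{13}$$

We now check the step size. For $k\ge1$ and $j\in\{1,2\}$, equations (11)–(13) give
$$g_k^Tu_k=-\Lambda^2\big[\Gamma_k+a_ks_k+O(\delta)\big],$$
$$f(w_k+ju_k/\Lambda)-f(w_k)=\Lambda\big[js_k-2\zeta_k-j\big(\Gamma_k+(a_k-1)s_k\big)+O(\delta)\big].$$
Here $js_k-2\zeta_k$ is the change in $|z|$, and the other term comes from $\frac12\|v\|^2$. Up to $O(\delta)$, condition (1) for the step $j/\Lambda$ reads
$$2s_k-2\zeta_k/j\le0.99(\Gamma_k+a_ks_k).$$
By (7), it holds for $j=1$ and fails for $j=2$. Convexity makes it fail for all larger steps. Thus
$$\alpha_k=1/\Lambda,\qquad\sigma_{k+1}=-\sigma_k,\qquad\zeta_{k+1}=s_k-\zeta_k+O(\delta).$$

Each such step changes $x$ by $O(\eta)$ and θ by $O(\eta^2/\Lambda)$. Together with (13), this preserves (9) for at least $c\delta\Lambda/\eta^2$ iterations, where $c>0$ depends only on $N$.

The next subspace is spanned by $\tilde s_{k+1},\tilde s_k,u_k$. After scaling, their $(y,z)$ parts are uniformly independent, because $n_{k+1},n_k$ are independent and $s_k$ is bounded away from zero. The subspace is therefore a hyperplane of the required form, and (10) gives $\ell=\ell_{k+1}+O(\delta)$. Substituting (11) into its equation gives $t_2=O(\delta)$. For $k\ge2$, substituting (12) gives
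$$t_{k+1}=t_k+\frac{\theta_0\ell_k^T(\ell_k-\ell_{k+1})}{\sigma_ks_k}+O(\delta),$$
so $a_{k+1}=2-a_k-b/s_k+O(\delta)$. We have shown that
$$(\zeta_2,a_2)=(\bar\zeta_2,\bar a_2)+O(\delta),\qquad(\zeta_{k+1},a_{k+1})=\Phi(\zeta_k,a_k)+O(\delta)\quad(k\ge2).$$
For sufficiently small $\delta=\delta(N)$, property (S) closes the induction.

The number of iterations covered is $c\delta\Lambda^2\ln\Lambda=\Theta_\delta(\kappa^2/\ln\kappa)$. Throughout them, comparison with the point $(v,z)=(0,z_k)$ gives $\Delta_k\ge x_k^2/2-o(1)\ge1$. This proves (a).

*6) The other methods.* Let $w^*$ minimize $f$, and let $z^*$ be its $z$ coordinate. Since $\varphi'(z^*)=o(1)$ and $\varphi_0'$ is bounded independently of Λ, we have $|\mu_0z^*|\le1$. Everywhere,
$$\varphi''(z)=\tfrac12\Lambda\mu_0\operatorname{sech}^2(\mu_0z/2)+\Theta_\delta(1).$$
If $z'$ lies between $z^*$ and $z$, then $|z'|\le\max\{|z|,1/\mu_0\}$, so $\varphi''(z)\le O_\delta(1)\varphi''(z')$.

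For $w$ in the initial level set, let $\bar H$ be the mean Hessian of $f$ on the segment from $w^*$ to $w$. The last estimate and $B_i\preceq2I$ show that every block Hessian at $w$ is at most $O_\delta(1)\bar H$. The same holds for the full Hessian. Let $\tilde H$ be any of these matrices. Since $g=\bar H(w-w^*)$, convexity gives
$$f(w)-f(w^*)\le g^T\bar H^{-1}g\le O_\delta(1)\,g^T\tilde H^{-1}g.$$
Inequality (4) now proves (b) for $m=1$ and for Newton's method. For gradient descent, apply (3) with $u=-g$. ∎
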